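# A Short Proof of the Projection Lasso Bounds for Varying Coefficient Models with Functional Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Law and Ritov (2021) estimate sparse varying coefficients by projecting each individual's observations onto the trigonometric basis and running a lasso at each frequency. We give one short, self-contained proof of their error bounds for both independent and common sampling times. Conditioning on the random effect handles the noise, and Bessel's inequality replaces all computation of aliased frequencies. The proof needs one derivative instead of two and gives explicit constants.

## 1 Introduction

Suppose that individuals $i=1,\dots,n$ are observed at times $t_{i,1},\dots,t_{i,m_i}\in[0,1]$ according to

$$y_i(t_{i,j})=x_i^\top\beta(t_{i,j})+z_i(t_{i,j})^\top\gamma(t_{i,j})+\xi_i(t_{i,j})+\varepsilon_{i,j}.\tag{1}$$

The covariates are $x_i\in\mathbb R^p$ and $z_i(t)\in\mathbb R^q$. The coefficient functions $\beta$ and $\gamma$ are smooth and sparse, $\xi_i$ is a smooth random effect, and $\varepsilon_{i,j}$ is noise. Special cases include the mean function problem of Cai and Yuan (2011) and, when $m_i=1$, the sparse model of Klopp and Pensky (2015). Group penalties for related models are analyzed by Wei, Huang and Li (2011) and Barber, Reimherr and Schill (2017).

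The closest work is Law and Ritov (2021), henceforth LR, whose main estimation result we reprove. It bounds the error of their projection estimator of $\beta$, and is stated as Theorem 5 for independent times and Theorem 7 for common times. Theirs is the only proof that we know of. For independent times, it splits the noise into four dependent pieces and bounds each one. For common times, it evaluates the discrete inner products of the basis in six cases, obtains three aliasing series, and carries these through separate analyses of the bias and the noise. Both arguments then import two lasso results from Bühlmann and van de Geer (2011).

We simplify this in three ways.

(i) Given $\xi_i$, a projected observation is an average of independent variables under either sampling scheme. One moment generating function bound therefore replaces both noise analyses.

(ii) Aliasing need not be computed. Bessel's inequality bounds its total effect, and this one bound serves for both $\beta$ and $\xi_i$.

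(iii) One deterministic lemma, which we prove, supplies every lasso bound. It also applies to LR's differencing estimator of $\gamma$.

The individual tools are known, and our contribution is the shorter route through them. The lasso lemma follows the subgradient argument of Koltchinskii, Lounici and Tsybakov (2011), as presented in Theorems 1.3.1 and 1.3.2 of van de Geer (2014). Its $\ell_2$ step sorts coordinates as in Candès and Tao (2007) and Bickel, Ritov and Tsybakov (2009). Bounding a grid sum by the norms of a function and its derivative is the device of Gallagher (1967).

### 1.1 Organization of the Paper

Section 2 states the main theorem and derives LR's Theorems 5 and 7 from it. The latter needs a corrected constant in its tuning parameter. Section 3 records what the same lemma gives for differencing. We do not revisit LR's confidence bands.

Proofs are in the Supplement, where Sections S1 and S2 contain the entire proof of the main theorem. Section S4, which no proof uses, justifies the correction and our reading of two hypotheses of LR.

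### 1.2 Notation and Definitions

The trigonometric basis is $\varphi_1=1$, $\varphi_{2l}(t)=\sqrt2\cos(2\pi lt)$, and $\varphi_{2l+1}(t)=\sqrt2\sin(2\pi lt)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and add a subscript $\mu$ for those of $L^2(\mu)$. For $\alpha\ge1$, let $\mathcal W(\alpha,R)$ consist of the continuous periodic functions $f$ with

$$\sum_{k\ge2}k^{2\alpha}\langle f,\varphi_k\rangle^2\le R^2.$$

This contains the periodic Sobolev class used by LR (Tsybakov, 2008, Definition 1.11). Its members are absolutely continuous, and their Fourier series may be differentiated termwise in $L^2$.

**Definition 1.** We write $W\sim\mathrm{SG}(\sigma^2)$ if $\mathbb Ee^{uW}\le e^{u^2\sigma^2/2}$ for all real $u$.

We use the lemma of Hoeffding (1963): if $|W|\le c$, then $W-\mathbb EW\sim\mathrm{SG}(c^2)$. Also, if each of $W_1,\dots,W_d$ is $\mathrm{SG}(\sigma^2)$, then Markov's inequality for $e^{\pm uW_l}$ and a union bound give

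$$\mathbb P\Big(\max_l|W_l|>\sigma\sqrt{\tau^2+2\log d}\Big)\le2e^{-\tau^2/2}.\tag{2}$$

For $a\in\mathbb R^n$, put $\|a\|_n^2=\|a\|_2^2/n$.

**Definition 2.** Let $X$ be an $n\times p$ matrix and $S$ a set of $s\ge1$ column indices.

- The *compatibility condition* $\mathrm{CC}(\phi)$ holds if $\phi\|v_S\|_1\le\sqrt s\,\|Xv\|_n$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.
- The *adaptive restricted eigenvalue condition* $\mathrm{RE}(\kappa)$ holds if $\kappa\|v_T\|_2\le\|Xv\|_n$ whenever $T$ indexes $s$ largest entries of $v$ in absolute value and $\|v_{T^c}\|_1\le3\sqrt s\,\|v_T\|_2$.

**Remark 1.** LR refer to the literature for these conditions. The adaptive $(3,S,2s)$ condition of van de Geer, Bühlmann and Zhou (2011) implies ours, by applying it to the set $S\cup T$. Our main theorem uses $\mathrm{RE}(\kappa)$ only for vectors with $\|v_{S^c}\|_1\le3\|v_S\|_1$. Hence either condition $\mathrm{RE}(s,3)$ or $\mathrm{RE}(s,s,3)$ of Bickel et al. (2009) also suffices for it. Control of $\|v_S\|_2$ alone does not (Example S3).

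## 2 Estimation with Only Time Invariant Covariates

Let $q=0$, and condition on the matrix $X$ with rows $x_i^\top$. LR form the projected responses

$$\omega_{i,k}=\frac1{m_i}\sum_{j=1}^{m_i}y_i(t_{i,j})\varphi_k(t_{i,j}),\qquad\Omega_k=(\omega_{1,k},\dots,\omega_{n,k})^\top.$$

For a truncation level $K$ and tuning parameters $\lambda_k>0$, their estimator is

$$\hat b_k\in\operatorname*{argmin}_{b\in\mathbb R^p}\big\{\|\Omega_k-Xb\|_n^2+\lambda_k\|b\|_1\big\},\qquad\hat\beta=\sum_{k=1}^K\hat b_k\varphi_k.$$

Its loss is $\mathrm{ISE}(\hat\beta)=\int_0^1\|\hat\beta(t)-\beta(t)\|_2^2\,dt$.

### 2.1 Assumptions

- **(A1)** The random effects, sampling times and errors are mutually independent, and $\varepsilon_{i,j}\sim\mathrm{SG}(\varsigma_\varepsilon^2)$ with $\varsigma_\varepsilon>0$.
- **(A2)** Each $\xi_i$ has mean zero and lies in $\mathcal W(\alpha,R)$ almost surely, and $\langle\xi_i,\varphi_k\rangle\sim\mathrm{SG}(\varsigma_k^2)$.
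- **(A3)** The coordinates of $\beta$ lie in $\mathcal W(\alpha,R)$ and vanish outside a set $S$ of size $s$.

In addition, one of the following holds.

- **(A4)** *Independent times.* The $t_{i,j}$ are uniform on $(0,1)$, and $\sup_{i,t}(x_i^\top\beta(t)+\xi_i(t))^2\le G$ almost surely. We let $\mu$ be Lebesgue measure.
- **(A5)** *Common times.* We have $m_i=m$, $t_{i,j}=j/m$ and $K\le m-1$. We let $\mu$ be the uniform distribution on this grid.

In both cases, put $b_k=\langle\beta,\varphi_k\rangle_\mu\in\mathbb R^p$. This vector is supported on $S$. It is the target in LR's theorems: the Fourier coefficient under (A4), and the Fourier coefficient plus its aliases under (A5).

**Remark 2.** LR use the bound in (A4) with $G=O(g(n))$, where $g(n)\gtrsim1$ is their signal size. They record $\sup_{i,t}(x_i^\top\beta(t))^2=O(g(n))$ in their Section 3.1, and their proof takes the Sobolev assumption to bound the $\xi_i$ uniformly. That assumption must therefore be read as also bounding the constant term of $\xi_i$. Otherwise their Theorem 5 is false (Example S1).

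### 2.2 Main Results

For $\tau>0$, define

$$\sigma_{i,k}^2=\begin{cases}\varsigma_k^2+2(G+\varsigma_\varepsilon^2)/m_i&\text{under (A4)},\\[2pt]2\varsigma_k^2+50R^2m^{-2\alpha}+2\varsigma_\varepsilon^2/m&\text{under (A5)},\end{cases}$$

$$\lambda_{0,k}=2\sqrt{\max_{l\le p}\frac1n\sum_{i=1}^n\sigma_{i,k}^2x_{i,l}^2}\ \sqrt{\frac{\tau^2+2\log p}{n}}.$$

**Theorem 1.** *Assume (A1)–(A3) and either (A4) or (A5). Let $\lambda_k\ge2\lambda_{0,k}$ for $k\le K$.*

1. *If $X$ satisfies $\mathrm{CC}(\phi)$, then for each $k\le K$, with probability at least $1-2e^{-\tau^2/2}$,*
$$2\|X(\hat b_k-b_k)\|_n^2+\lambda_k\|\hat b_k-b_k\|_1\le2\lambda_k^2s/\phi^2.$$
2. *If $X$ satisfies $\mathrm{RE}(\kappa)$, then for each $k\le K$, with probability at least $1-2e^{-\tau^2/2}$,*
$$\|\hat b_k-b_k\|_2^2\le16\lambda_k^2s/\kappa^4.$$
3. *If $X$ satisfies $\mathrm{RE}(\kappa)$, then with probability at least $1-2Ke^{-\tau^2/2}$,*
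$$\mathrm{ISE}(\hat\beta)\le\frac{32s}{\kappa^4}\sum_{k=1}^K\lambda_k^2+51sR^2K^{-2\alpha}.$$

In the next two examples we assume, as LR do, that the columns of $X$ have squared norms $O(n)$ and that $\sum_k\varsigma_k^2=O(1)$. In the rates, $\kappa$, $R$ and $\varsigma_\varepsilon$ are constants.

**Example 1 (Independent sampling times).** Theorem 5 of LR defines its threshold through sub-Gaussian parameters $\varsigma_{\zeta,i,k}^2=O(\varsigma_k^2+g(n)/m_i)$. The choice $\varsigma_{\zeta,i,k}^2=4\sigma_{i,k}^2$ has this order and makes their threshold equal to ours. Parts 1 and 2 then give their two claims, for arbitrary $m_i$ and with the same probability. The constant $4$ in their first claim improves to $2$.

If $m_i=m$ and $\lambda_k=2\lambda_{0,k}$, part 3 also gives the bound in their Example 4:

$$\mathrm{ISE}(\hat\beta)=O\left(\Big(1+\frac{Kg(n)}m\Big)\frac{s(\tau^2+\log p)}n+sK^{-2\alpha}\right).$$

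LR absorb $\tau^2$ into the $O$ notation, both here and in the next example.

**Example 2 (Common sampling times).** Theorem 7 of LR uses the threshold

$$\lambda_{0,k}^{\mathrm{LR}}=\sqrt{c_k+\varsigma_\varepsilon^2/m}\,\sqrt{(\tau^2+2\log p)/n},$$

where $c_k$ is $\varsigma_k^2$ plus a series over the frequencies aliased with $k$. We need only that $c_k\ge\varsigma_k^2$ and $\sum_{k<m}c_k=O(1)$, both of which are immediate from their definition.

Since $m^{-2\alpha}\le m^{-1}$, we have $2\lambda_{0,k}\le C\lambda_{0,k}^{\mathrm{LR}}$, where $C$ depends only on $R/\varsigma_\varepsilon$ and the bound on the column norms. Parts 1 and 2 thus give their first two claims for every $\lambda_k\ge C\lambda_{0,k}^{\mathrm{LR}}$. With $\lambda_k=C\lambda_{0,k}^{\mathrm{LR}}$ and $K\asymp m$, part 3 gives their third claim:

$$\mathrm{ISE}(\hat\beta)=O\left(\frac{s(\tau^2+\log p)}n+sm^{-2\alpha}\right).$$

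LR print $C=2$, but Example S2 shows that $C$ must depend on the column norms. We have also restored a factor $n^{-1}$ in their prediction error and read their sampling assumption as that of common times.

## 3 Estimation with Only Time Varying Covariates

Now let $p=0$. Sort each individual's times, split them into disjoint consecutive pairs, and retain the pairs at distance less than $h$. Suppose that $N\ge1$ pairs remain. A retained pair $t,t'$ of individual $i$ contributes the response $y_i(t')-y_i(t)$ and the row $\big(\varphi_k(t')z_i(t')^\top-\varphi_k(t)z_i(t)^\top\big)_{k\le K}$. Stacking these gives

$$V=\Psi a+\Delta+\eta,\qquad a=(\langle\gamma,\varphi_k\rangle)_{k\le K}\in\mathbb R^{qK}.$$

Here $\eta$ contains the differenced errors, and $\Delta$ has entries

$$e_i(t')-e_i(t)+\xi_i(t')-\xi_i(t),\qquad e_i(t)=z_i(t)^\top\sum_{k>K}\langle\gamma,\varphi_k\rangle\varphi_k(t).$$

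LR's estimator $\hat a$ minimizes $\|V-\Psi a'\|_N^2+\lambda\|a'\|_1$ over $a'$. Let $\rho^2$ be the average of $e_i(t)^2$ over the $2N$ retained observations.

### 3.1 Assumptions

- **(B1)** The errors are independent and $\mathrm{SG}(\varsigma_\varepsilon^2)$, and are independent of the collection of times, covariates and random effects.
- **(B2)** The $\xi_i$ are $L$-Lipschitz, $\gamma$ has $s_\gamma$ nonzero coordinates, and $\mathbb E\rho^2=O(s_\gamma K^{-2\alpha})$.

The last condition is LR's truncation assumption taken at the retained times, which is how their proof applies it. Conditions on $\Psi$ refer to the $s=s_\gamma K$ columns belonging to the nonzero coordinates of $\gamma$.

### 3.2 Main Results

**Theorem 2.** *Assume (B1) and (B2), fix $\tau>0$, and let*

$$\lambda\ge6\sqrt2\,\varsigma_\varepsilon\max_l\|\Psi_l\|_N\sqrt{\frac{\tau^2+2\log(2qK)}N}.$$

*With probability at least $1-2e^{-\tau^2/2}$, the following hold.*

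1. *If $\Psi$ satisfies $\mathrm{CC}(\phi)$, then*
$$2\|\Psi(\hat a-a)-\Delta\|_N^2+\lambda\|\hat a-a\|_1\le6\|\Delta\|_N^2+2\lambda^2s_\gamma K/\phi^2.$$
2. *If $\Psi$ satisfies $\mathrm{RE}(\kappa)$, then, with an implied constant depending on $\tau$,*
$$\|\hat a-a\|_2^2=O\left(\lambda^2s_\gamma K\Big(\frac{s_\gamma K^{-2\alpha}+L^2h^2}{\lambda^2s_\gamma K}+\kappa^{-2}\Big)^2\right).$$

**Remark 3.** These are the bounds in Theorem 3 of LR, with $24$ improved to $2$. Our lower limit for $\lambda$ exceeds theirs by a bounded factor, and we do not claim the result at their numerical threshold. That threshold is computed from $\varsigma_\varepsilon^2$, whereas a difference of two errors has parameter $2\varsigma_\varepsilon^2$.

## References

Barber, R. F., Reimherr, M. and Schill, T. (2017). The function-on-scalar LASSO with applications to longitudinal GWAS. *Electron. J. Stat.* 11. arXiv:1610.07403.

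Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Gallagher, P. X. (1967). The large sieve. *Mathematika* 14.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* 43.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

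Law, M. and Ritov, Y. (2021). High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

Tsybakov, A. B. (2008). *Introduction to Nonparametric Estimation*. Springer.

van de Geer, S. (2014). Statistical theory for high-dimensional models. arXiv:1409.8557.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electron. J. Stat.* 5. arXiv:1001.5176.

Wei, F., Huang, J. and Li, H. (2011). Variable selection and estimation in high-dimensional varying-coefficient models. *Statist. Sinica* 21.

---

# Supplement

## S1 Two Lemmata

The first lemma is deterministic. Theorem 1 needs only the case $r=0$.

**Lemma S1.** *Let $Y=Xb+r+\zeta$ with $b$ supported on $S$. Let $\hat b$ minimize $\|Y-Xb'\|_n^2+\lambda\|b'\|_1$ over $b'$, and put $\delta=\hat b-b$. Suppose that $\|X^\top\zeta\|_\infty/n$ is at most $\lambda/4$ if $r=0$, and at most $\lambda/6$ otherwise. Write $B(\phi)=6\|r\|_n^2+2\lambda^2s/\phi^2$.*

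1. *Under $\mathrm{CC}(\phi)$, we have $2\|X\delta-r\|_n^2+\lambda\|\delta\|_1\le B(\phi)$.*
2. *Under $\mathrm{RE}(\kappa)$, we have $\|\delta\|_2\le2B(\kappa)/(\lambda\sqrt s)$.*

*Proof.* Put $\theta=1-2\|X^\top\zeta\|_\infty/(n\lambda)$. Then $\theta\ge1/2$, and $\theta\ge2/3$ if $r\ne0$. Optimality of $\hat b$ gives

$$\tfrac2nX^\top\big(\zeta-(X\delta-r)\big)=\lambda w$$

for some $w$ with $\|w\|_\infty\le1$ and $w^\top\hat b=\|\hat b\|_1$. Since $b$ vanishes off $S$,

$$w^\top\delta\ge\|\hat b\|_1-\|b\|_1\ge\|\delta\|_1-2\|\delta_S\|_1.$$

Multiply the optimality condition by $\delta^\top$ and use $2(X\delta)^\top(X\delta-r)=\|X\delta-r\|_2^2+\|X\delta\|_2^2-\|r\|_2^2$. This yields

$$\|X\delta-r\|_n^2+\|X\delta\|_n^2+\theta\lambda\|\delta\|_1\le\|r\|_n^2+2\lambda\|\delta_S\|_1.\tag{3}$$

If $\|\delta\|_1\le4\|\delta_S\|_1$, then compatibility gives

$$2\lambda\|\delta_S\|_1\le2\lambda\sqrt s\,\|X\delta\|_n/\phi\le\|X\delta\|_n^2+\lambda^2s/\phi^2.$$

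Substituting in (3) and doubling proves part 1. Otherwise, (3) gives

$$\|X\delta-r\|_n^2+(\theta-\tfrac12)\lambda\|\delta\|_1<\|r\|_n^2.$$

This forces $r\ne0$, so $\theta-1/2\ge1/6$, and multiplying by $6$ proves part 1.

For part 2, let $T$ index $s$ largest entries of $\delta$ in absolute value, and write $B=B(\kappa)$. We have $\|\delta_S\|_1\le\sqrt s\,\|\delta_T\|_2$ and $\|\delta_{T^c}\|_1\le\|\delta_{S^c}\|_1$. Hence $\mathrm{RE}(\kappa)$ supplies the compatibility inequality used above, and part 1 holds with $\phi=\kappa$. Therefore

$$\|\delta\|_1\le\frac B\lambda,\qquad\|X\delta\|_n^2\le2\|X\delta-r\|_n^2+2\|r\|_n^2\le2B,\qquad\frac1{\kappa^2}\le\frac B{2\lambda^2s},$$

the last by the definition of $B$. The condition $\mathrm{RE}(\kappa)$ and the choice of $T$ give, respectively,

$$\|\delta_T\|_2\le\max\left\{\frac{\|X\delta\|_n}\kappa,\frac{\|\delta\|_1}{3\sqrt s}\right\},\qquad\|\delta_{T^c}\|_2^2\le\frac{\|\delta_T\|_1}s\|\delta_{T^c}\|_1\le\frac{\|\delta\|_1^2}{4s}.$$

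Thus $\|\delta\|_2\le\|X\delta\|_n/\kappa+\|\delta\|_1/\sqrt s\le2B/(\lambda\sqrt s)$. ∎

The second lemma is needed only for common times.

**Lemma S2.** *Let $m\ge2$, and let $\mu$ be uniform on $\{1/m,\dots,1\}$. Every $f\in\mathcal W(\alpha,R)$ satisfies*

$$\sum_{k<m}\big(\langle f,\varphi_k\rangle_\mu-\langle f,\varphi_k\rangle\big)^2\le25R^2m^{-2\alpha}.$$

*Proof.* By summing a geometric series, $\mu$ and Lebesgue measure agree on trigonometric polynomials of degree less than $m$. Hence $\varphi_1,\dots,\varphi_{m-1}$ are orthonormal in $L^2(\mu)$. Let $H=\sum_{k\ge m}\langle f,\varphi_k\rangle\varphi_k$. The $k$th difference in the statement is then $\langle H,\varphi_k\rangle_\mu$, so the sum is at most $\|H\|_\mu^2$ by Bessel's inequality.

Let $\bar H$ be the step function equal to $H(j/m)$ on $I_j=((j-1)/m,j/m]$. On $I_j$, Cauchy–Schwarz gives $|\bar H-H|^2\le m^{-1}\int_{I_j}|H'|^2$. Therefore

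$$\|H\|_\mu=\|\bar H\|\le\|H\|+\|H'\|/m\le(1+\pi)Rm^{-\alpha}.$$

The last step uses Parseval's identity, $\|\varphi_k'\|\le\pi k$, and $\alpha\ge1$. ∎

## S2 Proofs for Section 2

*Proof of Theorem 1.* Write $\Omega_k=Xb_k+\zeta_k$. The entries $\zeta_{i,k}$ are independent over $i$. We first show that $\zeta_{i,k}\sim\mathrm{SG}(\sigma_{i,k}^2)$.

Condition on $\xi_i$, and let $U_j=(x_i^\top\beta(t_{i,j})+\xi_i(t_{i,j}))\varphi_k(t_{i,j})$. Under (A4), $U_j^2\le2G$. Under (A5), $U_j$ is constant, and we set $G=0$ in the next two displays. Integrating out the error and then applying Hoeffding's lemma gives

$$\mathbb E\big[e^{uy_i(t_{i,j})\varphi_k(t_{i,j})}\mid\xi_i\big]\le e^{u^2\varsigma_\varepsilon^2}\,\mathbb E[e^{uU_j}\mid\xi_i]\le\exp\big(u\,\mathbb E[U_j\mid\xi_i]+u^2(G+\varsigma_\varepsilon^2)\big).$$

Under either scheme, the means $\mathbb E[U_j\mid\xi_i]$ average to $x_i^\top b_k+\langle\xi_i,\varphi_k\rangle_\mu$. Replace $u$ by $u/m_i$ and multiply over $j$. By conditional independence,

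$$\mathbb E[e^{u\zeta_{i,k}}\mid\xi_i]\le\exp\big(u\langle\xi_i,\varphi_k\rangle_\mu+u^2(G+\varsigma_\varepsilon^2)/m_i\big).\tag{4}$$

Under (A4), taking expectations in (4) and using (A2) proves the claim. Under (A5), the variable $D=\langle\xi_i,\varphi_k\rangle_\mu-\langle\xi_i,\varphi_k\rangle$ is centered, and $D^2\le25R^2m^{-2\alpha}$ by Lemma S2. Cauchy–Schwarz and Hoeffding's lemma give

$$\mathbb Ee^{u\langle\xi_i,\varphi_k\rangle_\mu}\le\big(\mathbb Ee^{2u\langle\xi_i,\varphi_k\rangle}\,\mathbb Ee^{2uD}\big)^{1/2}\le\exp\big(u^2(\varsigma_k^2+25R^2m^{-2\alpha})\big),$$

and the claim again follows from (4).

Consequently, the $l$th entry of $X^\top\zeta_k/n$ is $\mathrm{SG}(n^{-2}\sum_i\sigma_{i,k}^2x_{i,l}^2)$. By (2), with probability at least $1-2e^{-\tau^2/2}$,

$$\|X^\top\zeta_k\|_\infty/n\le\lambda_{0,k}/2\le\lambda_k/4.$$

Lemma S1 with $r=0$ now gives parts 1 and 2.

For part 3, Parseval's identity gives

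$$\mathrm{ISE}(\hat\beta)\le2\sum_{k\le K}\|\hat b_k-b_k\|_2^2+2\sum_{k\le K}\|b_k-\langle\beta,\varphi_k\rangle\|_2^2+\sum_{k>K}\|\langle\beta,\varphi_k\rangle\|_2^2.$$

Part 2 and a union bound control the first term. The second vanishes under (A4). Under (A5) it is at most $50sR^2K^{-2\alpha}$, by Lemma S2 applied to each nonzero coordinate and $K<m$. The third is at most $sR^2K^{-2\alpha}$ by (A3). ∎

## S3 Proofs for Section 3

*Proof of Theorem 2.* Condition on the times, covariates and random effects. The pairs are disjoint, so the entries of $\eta$ are independent and $\mathrm{SG}(2\varsigma_\varepsilon^2)$. Apply (2) with $\tau^2+2\log2$ in place of $\tau^2$. Outside an event of probability at most $e^{-\tau^2/2}$, we get $\|\Psi^\top\eta\|_\infty/N\le\lambda/6$. Lemma S1 then gives part 1 and, under $\mathrm{RE}(\kappa)$,

$$\|\hat a-a\|_2^2\le16\lambda^2s_\gamma K\left(\frac{3\|\Delta\|_N^2}{\lambda^2s_\gamma K}+\kappa^{-2}\right)^2.$$

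Each entry of $\Delta$ is a sum of two truncation errors and a term of size at most $Lh$, so $\|\Delta\|_N^2\le6\rho^2+3L^2h^2$. By Markov's inequality, applied unconditionally, $\rho^2\le e^{\tau^2/2}\mathbb E\rho^2$ outside a second event of probability at most $e^{-\tau^2/2}$. Part 2 follows from (B2). ∎

## S4 Counterexamples for Section 2

**Example S1 (The random intercept must be bounded for independent times).** Let $X=I_n$, $\beta\equiv(1,0,\dots,0)^\top$ and $m_i=m$. Take zero errors and $\xi_i\equiv Z_i$, with $Z_i$ standard Gaussian. Then $s=g(n)=1$, $\phi^2=1/n$ and $\varsigma_2=0$.

Let $\lambda_2$ be twice the threshold of LR's Theorem 5, with any fixed implied constant and fixed $\tau$. The lasso soft-thresholds $\Omega_2$ at $\nu=n\lambda_2/2=O(\sqrt{\log n/m})$, and the theorem would give $\|\hat b_2\|_1\le8\nu$.

For $i\ge2$, however, $\sqrt m\,\omega_{i,2}$ converges in law as $m\to\infty$ to a product of two independent standard Gaussians. So for $m=m(n)$ large enough, the independent events $|\omega_{i,2}|>2\nu$ each have probability at least $\exp(-O(\sqrt{\log n}))$, which is much larger than $1/n$. At least nine of them occur with probability tending to one, and then $\|\hat b_2\|_1>9\nu$.

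**Example S2 (The threshold must depend on the column norms).** Take common times, $p=1$, $x_i=c>0$, $\beta\equiv1/c$, $\xi_i=0$ and standard Gaussian errors. Then $\phi=c$. The mean of $\Omega_1$ is $1+Z/\sqrt{nm}$ with $Z$ standard Gaussian, and $c\hat b_1$ lies within $\lambda_1/(2c)$ of this mean.

The first claim of LR's Theorem 7 implies $|c\hat b_1-1|\le2\lambda_1/c$. With $\lambda_1=C\lambda_{0,1}^{\mathrm{LR}}=C\tau/\sqrt{nm}$, this requires $|Z|\le5C\tau/(2c)$. For fixed $C$ and $\tau$, the probability of that event is arbitrarily small when $c$ is a large constant.

**Example S3 (The eigenvalue condition must control coordinates outside $S$).** Let $u_1,\dots,u_{s+1}$ be orthonormal, and let $X/\sqrt n$ have columns

$$u_1,\ \dots,\ u_s,\quad\frac2s(u_1+\dots+u_s)+\frac{u_{s+1}}{\sqrt s}.$$

With $S=\{1,\dots,s\}$, every $v$ satisfies $\|v_S\|_2\le\sqrt5\,\|Xv\|_n$. Take $\beta\equiv(1,\dots,1,0)^\top$, no errors or random effects, and $m$ large enough that $\lambda_1<2/3$ is admissible. The optimality conditions give

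$$\hat b_1-b_1=\tfrac12\lambda_1(-3,\dots,-3,s)^\top.$$

The squared error is at least $\lambda_1^2s^2/4$, which is not $O(\lambda_1^2s)$.
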